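# Cooperative Repair of Agent Interfaces with Minimum Disclosure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact inference in a multiply sectioned Bayesian network (MSBN) relies on every agent interface being a d-sepset. We ask what agents should do when verification of this condition fails. We keep the hypertree and the dependency structure, and repair the interfaces by disclosing variables to further agents, at a loss of privacy. If the loss is a sum of positive prices that do not decrease along paths leading away from a variable's holders, one repair is cheapest at every interface at once. Agents find it with six messages per hyperlink, and no message names a variable outside the repaired interface it crosses. For arbitrary nonnegative prices and $\ell$ terminal agents, a centralized polynomial-time algorithm comes within a factor $2-2/\ell$ of the optimum, and so is exact on hyperchains. For nondecreasing submodular losses and $n$ agents, the factor is $2-2/n$. Assuming the Unique Games Conjecture and P $\ne$ NP, both factors are best possible on every fixed hypertree.

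**keywords:** Bayesian network, MSBN, multiagent, d-sepset, privacy, repair.

## 1 Introduction

A multiagent system that monitors a piece of equipment is often assembled from agents supplied by different vendors. Each agent models one component, and its vendor wants the model kept confidential. Multiagent MSBNs (MAMSBNs) let such agents perform exact probabilistic inference while sharing only interface variables (Xiang and Lesser, 2003). In return, the interfaces must satisfy the d-sepset condition: the parents of each shared variable must appear together in some agent.

Several approaches address the structural requirements of distributed inference. Koller and Pfeffer (1997) restrict the direction of arcs between network segments, so that the condition holds by construction. Xiang (1998) verifies that the union of the local graphs is acyclic. Xiang and Chen (2002) verify the d-sepset condition by messages that reveal little about any agent. Paskin and Guestrin (2004) enlarge the agents' variable sets into a junction tree once the factors have been assigned to agents, and improve the tree by local search. Xiang and Alshememry (2018) reduce the privacy lost in re-decomposing an environment that admits no junction tree.

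The method of Xiang and Chen ends with a verdict. If the verdict is negative, the integrator holds a system that cannot be used, although its hypertree is valid. Giving every variable to every agent would fix it, at the cost of all privacy. In this work, we ask how little must be disclosed, and whether agents can find that out without showing each other their local graphs. We know of no earlier treatment of this problem. The answer depends on how the loss is measured.

| Loss | Factor achieved in polynomial time | Method |
|---|---|---|
| Positive prices, nondecreasing with distance | $1$, at every interface at once | cooperative |
| Nonnegative prices, $\ell$ terminal agents | $2-2/\ell$ | centralized |
| Nondecreasing submodular, $n$ agents | $2-2/n$ | centralized |

The last two factors are tight under the Unique Games Conjecture. The last row includes the number of private variables made public. We also show that, for almost all probability tables, new variables that are functions of the original ones cannot give an interface with fewer states than disclosure does.

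Our proofs adapt ideas from combinatorial optimization. Solving a problem on a tree by one minimum cut per link comes from facility location (Picard and Ratliff, 1978; Kolen, 1986). The relaxation in Section 6 follows Hochbaum et al. (1993) and Iwata and Nagano (2009), and its rounding extends the $2-2/m$ bound for vertex cover in $m$-colored graphs (Hochbaum, 1983).

Section 2 gives the background, and Sections 3 and 4 formulate the problem. Sections 5 and 6 treat the losses in the table. Section 7 considers new variables, and Section 8 the complexity.

## 2 Overview of MAMSBNs

Each of $n\ge2$ agents $A_i$ holds a local DAG $G_i$ over a subdomain $V_i$. We assume that the union $G$ of the local DAGs, with node set $V$, is acyclic, and that each $G_i$ is the subgraph of $G$ spanned by $V_i$. Thus every arc lies in some local DAG. We do not need $G$ to be connected. The parent set of $x$ in $G$ is $\pi(x)$.

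**Definition 1** *A tree $\Psi$ on the agents is a **hypertree** over $G$ if, for each variable $v$, the agents holding $v$ form a subtree $\Psi_v$, the **home** of $v$. A link $e=ij$ of $\Psi$ is a **hyperlink**, and its **interface** is $I_e=V_i\cap V_j$. Together, $G$ and $\Psi$ form a **hypertree DAG union**.*

A variable is *private* if its home is a single agent, and *public* otherwise. A leaf of $\Psi$ is a *terminal agent*, and $\Psi$ is a *hyperchain* if it is a path. Deleting a hyperlink $e$ splits $\Psi$ into two *sides*. A variable is in $I_e$ exactly when its home contains $e$. Every other variable lies on one side of $e$.

**Definition 2** *A public variable $x$ is a **d-sepnode** if some subdomain contains $\pi(x)$. An interface is a **d-sepset** if all its variables are d-sepnodes.*

An MAMSBN is a hypertree DAG union whose interfaces are all d-sepsets, together with a conditional probability table (CPT) for each variable.

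We use the Helly property: subtrees of a tree that meet pairwise have a common node. The home of $x$ meets the home of each parent of $x$. Hence, in an MAMSBN, every variable lies in one subdomain with all its parents. The joint distribution is then a product of functions of single subdomains, so each interface renders its two sides conditionally independent.

## 3 The issue of cooperative repair

**Definition 3** *A **repair** of a hypertree DAG union is a family of sets $W_i$, with $V_i\subseteq W_i\subseteq V$, such that $\Psi$ is a hypertree over the subgraphs spanned by the $W_i$ and every new interface is a d-sepset.*

A repair changes neither $G$ nor $\Psi$. One always exists, namely $W_i=V$. Homes, sides and the sets $I_e$ below refer to the original union unless we say otherwise.

A *step* is a pair $(v,e)$ with $v\notin I_e$. It discloses $v$ to the end of $e$ farther from $\Psi_v$. The steps of $v$ correspond one to one to the agents outside its home, so we identify a repair with the set of steps it takes. Step $(v,e)$ *precedes* $(v,f)$ if $e\ne f$ and $e$ lies on the path from $\Psi_v$ to $f$. A set of steps is *closed* if it contains the predecessors of its members.

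**Definition 4** *Each variable $v$ has a nondecreasing function $c_v$ on sets of its steps, with $c_v(\emptyset)=0$. The **loss** $c(Z)$ of a set $Z$ of steps is the sum over $v$ of $c_v$ applied to the steps of $v$ in $Z$. We distinguish three classes, each contained in the previous one.*

***Submodular*** *For each $v$ and all $D,D'$, $c_v(D\cap D')+c_v(D\cup D')\le c_v(D)+c_v(D')$.*

***Additive*** *Each step $(v,e)$ has a **price** $p_e(v)\ge0$, and $c(Z)$ is the sum of the prices in $Z$.*

***Monotone prices*** *The loss is additive, all prices are positive, and $p_e(v)\le p_f(v)$ whenever $(v,e)$ precedes $(v,f)$.*

Unit prices count disclosures. Setting $p_e(v)$ to the logarithm of the number of states of $v$ measures the growth of the interfaces. Monotone prices also let a vendor distrust remote agents more than neighbors, and arbitrary prices let it single out a competitor anywhere. The *exposure loss* charges 1 for each private variable that is disclosed at all. It is submodular but in general not additive.

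Public variables cannot be repaired one at a time. Let two agents share $x_1,\dots,x_k$. Suppose that $A_0$ has a separate private parent of each $x_j$, at price 1, and $A_1$ has one private parent $b$ of all of them, at price 2. Each $x_j$ alone is best repaired by $A_0$. Doing so for all of them costs $k$, whereas disclosing $b$ costs 2.

## 4 Locating conflicts

Two distinct variables are *co-parents* if they have a common child.

**Definition 5** *The **conflict graph** $B_e$ of a hyperlink $e$ has node set $V\setminus I_e$. Its edges join co-parents that lie on opposite sides of $e$. A **cover** of $B_e$ is a set of nodes that meets every edge.*

The graph $B_e$ is bipartite. If $uv$ is an edge of $B_e$, a common child of $u$ and $v$ is held on both sides of $e$, and hence belongs to $I_e$.

The following proposition turns repair into a covering problem. For a set $Z$ of steps, write $Z_e=\{v:(v,e)\in Z\}$.

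**Proposition 6** *A set $Z$ of steps is a repair if and only if it is closed and each $Z_e$ covers $B_e$. The repaired interface at $e$ is then $I_e\cup Z_e$.*

Proof: The enlarged home of every variable is connected exactly when $Z$ is closed. Assume that it is. The enlarged home of $v$ then contains $e$ exactly when $v\in I_e\cup Z_e$.

A variable held by only one agent has all its parents in that agent. Hence the d-sepset condition says that every parent set lies in one subdomain. By the Helly property, this holds exactly when the enlarged homes of every two co-parents meet.

Two subtrees are disjoint exactly when they lie on opposite sides of a link contained in neither. For the enlarged homes of co-parents $u,v$ and a link $e$, this says that $uv$ is an edge of $B_e$ with neither end in $Z_e$. □

## 5 Processing monotone prices

### 5.1 Optimizing all interfaces at once

By Proposition 6, every repair pays at $e$ at least the price of a cheapest cover of $B_e$. But covers chosen separately need not fit together. Take a hyperchain $A_0,A_1,A_2$ sharing $x$, whose parents are $u$, private to $A_0$, and $v$, private to $A_2$. With unit prices, $\{v\}$ is a cheapest cover at link $01$, and $\{u\}$ is one at link $12$. Together they ask $A_1$ to forward two variables it never receives.

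The next theorem shows that, under monotone prices, a common tie-breaking rule removes all such disagreement.

**Theorem 7** *Let the prices be monotone, and choose any agent as root. For each hyperlink $e$, let $C_e$ be a cover of $B_e$ of minimum price under $p_e$, chosen so that its part on the root side of $e$ is as cheap as possible. Then $\{(v,e):v\in C_e\}$ is a repair. At every hyperlink it pays no more than any other repair.*

Proof: By Proposition 6, it suffices to show that this set is closed.

We first make the prices strictly increasing. Let $d(e)\ge1$ be the distance from the root to the farther end of $e$. Put
$$p'_e(v)=\begin{cases}p_e(v)\,(1+\varepsilon d(e))&\text{if $v$ lies on the root side of $e$,}\\ p_e(v)\,(1-\varepsilon d(e))&\text{otherwise.}\end{cases}$$
For a cover $C$ with root-side part $C^+$,
$$p'_e(C)=(1-\varepsilon d(e))\,p_e(C)+2\varepsilon d(e)\,p_e(C^+).$$
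Hence, for small $\varepsilon>0$, each $C_e$ minimizes $p'_e$.

A path leaving $\Psi_v$ first moves toward the root and then away from it, and either part may be empty. The factor multiplying $p_e(v)$ increases strictly along such a path. Therefore $p'_e(v)<p'_f(v)$ whenever $(v,e)$ precedes $(v,f)$.

Now fix distinct hyperlinks $e$ and $f$. Let $X$ be the set of variables on the side of $e$ that does not contain $f$. Let $Y$ be the set of variables on the side of $f$ that does not contain $e$. These sets are disjoint. Step $(v,e)$ precedes $(v,f)$ exactly when $v\in X$, and the reverse holds exactly when $v\in Y$. So we must show that
$$D_X=(X\cap C_f)\setminus C_e\quad\text{and}\quad D_Y=(Y\cap C_e)\setminus C_f$$
are empty. Put
$$C'_e=(C_e\cup D_X)\setminus D_Y,\qquad C'_f=(C_f\cup D_Y)\setminus D_X.$$

Suppose that $C'_e$ misses an edge $uv$ of $B_e$, where $u\in X$. Then $u\notin C_e$, so $v\in C_e$, and hence $v\in D_Y$. As $u\in X$ and $v\in Y$, the pair $uv$ is also an edge of $B_f$. Since $v\notin C_f$, we have $u\in C_f$. Thus $u\in D_X\subseteq C'_e$, a contradiction. So $C'_e$ covers $B_e$, and by symmetry $C'_f$ covers $B_f$.

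Replacing $C_e,C_f$ by $C'_e,C'_f$ changes their total price by
$$\sum_{v\in D_X}\bigl(p'_e(v)-p'_f(v)\bigr)+\sum_{v\in D_Y}\bigl(p'_f(v)-p'_e(v)\bigr).$$
Every term is negative. Since $C_e$ and $C_f$ are cheapest, both sums are empty. □

For unit prices, König's theorem now gives an exact formula. The minimum number of disclosures is $\sum_e\nu(B_e)$, where $\nu$ denotes the size of a maximum matching.

### 5.2 Cooperative repair in hypertree

No agent knows $B_e$, because its nodes may be private to agents far from $e$. We show that a summary in terms of public variables is enough. We assume that the agents know $\Psi$, and that each knows the prices of the variables it holds.

The *type* of $v\notin I_e$ at $e$ is the set of its children in $I_e$. Two variables on opposite sides of $e$ conflict exactly when their types intersect.

For $e=ij$, the *table* $t_{ij}$ is defined as follows. For each nonempty $Y\subseteq I_e$, the entry $t^f_{ij}(Y)$ is the sum of $p_f(v)$ over the variables $v$ of type $Y$ on $A_i$'s side of $e$. Here $f$ ranges over $e$ and the hyperlinks on $A_j$'s side. If prices do not depend on the hyperlink, one number per type suffices. Zero entries are not sent.

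By a *sweep* we mean one message in each direction over every hyperlink, first toward the root and then away from it. In a sweep, $A_i$ sends to $A_j$ after hearing from all its other neighbors.

**Algorithm 1 (CollectTypeInfo)** *Agents perform one sweep. Over $e=ij$, agent $A_i$ sends*
$$t^f_{ij}(Y)=\sum_{\substack{v\in V_i\setminus I_e\\ v\text{ has type }Y\text{ at }e}}p_f(v)\;+\;\sum_{h}\ \sum_{Y':\,Y'\cap I_e=Y}t^f_{hi}(Y'),$$
*where $h$ ranges over the neighbors of $A_i$ other than $A_j$.*

**Algorithm 2 (RepairDsepset)**

1. *Agents perform **CollectTypeInfo**. At each hyperlink $e=ij$, the agent nearer the root forms a bipartite graph. Its nodes are the types with nonzero entries in $t^e_{ij}$ and in $t^e_{ji}$, priced by those entries. Types on opposite sides are adjacent if they intersect. The agent selects a cover by the rule of Theorem 7 and sends it along with its table.*
2. *In a second sweep, $A_i$ sends over $e=ij$ each variable on its side of $e$ that it holds or has received and whose type is selected for that side. The variable is sent together with its type.*
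3. *In a third sweep, each agent sends over $e$ the arcs known to it whose two ends are in the enlarged interface at $e$.*

In the two-agent example of Section 3, $A_0$ reports price 1 for each type $\{x_j\}$, and $A_1$ reports price 2 for the type $\{x_1,\dots,x_k\}$. For $k\ge3$ the latter type is selected, and $b$ is the only private variable ever named.

**Theorem 8** *Under monotone prices, **RepairDsepset** carries out a repair as in Theorem 7, and each agent learns its repaired local DAG. Six messages cross each hyperlink. None names a variable outside the repaired interface of that hyperlink.*

Proof: Let $v$ lie on $A_i$'s side of $e=ij$. If $v\in V_i$, then $A_i$ reads the type of $v$ from $G_i$, because $I_e\subseteq V_i$.

Otherwise $v$ lies on $A_h$'s side of the link $hi$ for exactly one neighbor $h\ne j$. A child of $v$ in $I_e$ is held by $A_i$ and by some agent on $A_h$'s side, so it belongs to $I_{hi}$. Thus the type of $v$ at $e$ is its type at $hi$ intersected with $I_e$. By induction, **CollectTypeInfo** computes the tables correctly.

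Variables of the same side and type have the same neighbors in $B_e$. If a cover omits one of them, it contains all those neighbors, and the others can be dropped. As prices are positive, a cheapest cover contains all or none of each type, and contains no variable of empty type. Hence the cover selected in step 1 represents a cover $C_e$ as in Theorem 7.

By that theorem, a variable of $C_e$ on $A_i$'s side is either held by $A_i$ or selected at every hyperlink between its home and $A_i$. By induction it reaches $A_i$, with its type, before $A_i$ sends over $e$. So step 2 carries exactly $C_e$ across $e$.

Finally, consider an arc with both ends in $W_j$. It lies in some $G_i$, and both ends are in every repaired interface on the path from $A_i$ to $A_j$. Step 3 therefore delivers it to $A_j$. Each of the three sweeps names only variables of $I_e\cup C_e$ over $e$. □

### 5.3 What a message must reveal

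A table reveals more than the verification messages of Xiang and Chen do. With unit prices, it gives the number of parents of each type. The next proposition shows that this is unavoidable if one message is to suffice for the decision.

**Proposition 9** *Let two agents have a fixed interface $I$, with fixed arcs inside it. Suppose that $A_1$ sends one message, determined by its local DAG and its positive prices. Suppose that from this message $A_0$, whatever its own local DAG and positive prices, can list the variables it discloses in some cheapest repair. Then the message determines the table $t_{10}$.*

Proof: Let $A_0$ have a single private variable $z$, with price $s$ and child set $X\subseteq I$. All edges of the conflict graph meet $z$, and the neighbors of $z$ have total price
$$F(X)=\sum_{Y\cap X\ne\emptyset}t_{10}(Y).$$
Every cheapest repair discloses $z$ if $s<F(X)$, and none does if $s>F(X)$. As $s$ and $X$ are arbitrary, the message determines $F$. Since
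$$\sum_{\emptyset\ne Y\subseteq X}t_{10}(Y)=F(I)-F(I\setminus X),$$
induction on $|X|$ recovers $t_{10}$. □

## 6 Repair under general losses

Without monotonicity, interfaces cannot be optimized separately. Take a hyperstar with three terminal agents, each holding one private parent of a variable shared by all. Let the first step of each parent cost 1 and its later steps cost 0. At each hyperlink, the two parents coming from the far side form a cover of price 0. Yet every repair must disclose two of the parents, at loss 2.

### 6.1 Rounding toward an agent

Call the steps $(u,e)$ and $(v,e)$ *rivals* if $uv$ is an edge of $B_e$. By Proposition 6, a repair is a closed set containing at least one of every two rivals. A step $(v,e)$ *heads for* an agent $A_r$ if $A_r$ and $v$ lie on opposite sides of $e$.

**Algorithm 3 (RoundToAgent)**

1. *Find closed sets $P,Q$ of steps that minimize $c(P)+c(Q)$, subject to $a\in P$ or $b\in Q$ for every ordered pair $(a,b)$ of rivals.*
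2. *Put $K=P\cap Q$ and $U=P\cup Q$. For each agent $A_r$, let $Z^r$ consist of $K$ and the steps of $U$ that head for $A_r$.*
3. *Return a set $Z^r$ of least loss.*

In the hyperstar example, $K$ is empty and $U$ contains all steps. Rounding toward the central agent gives loss 3. Rounding toward a terminal agent gives the optimal loss 2.

**Theorem 10** *Let $\Psi$ have $n$ agents, of which $\ell$ are terminal, and let $\mathrm{OPT}$ be the minimum loss of a repair. For submodular losses, given by a value oracle, **RoundToAgent** runs in polynomial time and returns a repair of loss at most $(2-2/n)\,\mathrm{OPT}$. For additive losses, the loss is at most $(2-2/\ell)\,\mathrm{OPT}$. In particular, the repair is optimal for additive losses on a hyperchain.*

Proof: Represent $Q$ by its complement $\bar Q$ in a second copy of the set of steps. Every constraint in step 1 is then an implication between memberships in $P$ and $\bar Q$. For rivals, it reads $b\in\bar Q\Rightarrow a\in P$. The objective is submodular in $(P,\bar Q)$, because complementation preserves submodularity. A submodular function can be minimized in polynomial time over the sets satisfying a list of such implications (Schrijver, 2003, Chapter 49). In the additive case, one minimum cut suffices (Picard, 1976).

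Taking both $P$ and $Q$ to be an optimal repair is feasible. Hence
$$c(K)+c(U)\le c(P)+c(Q)\le2\,\mathrm{OPT}.\tag{1}$$

We show that each $Z^r$ is a repair. The sets $K$ and $U$ are closed, and a predecessor of a step heading for $A_r$ also heads for $A_r$. So $Z^r$ is closed. Let $a,b$ be rivals. If $a\notin U$, the constraints for $(a,b)$ and $(b,a)$ give $b\in K$. Likewise, $b\notin U$ gives $a\in K$. If both are in $U$, then one of them heads for $A_r$, since they cross the same hyperlink in opposite directions. In every case $Z^r$ contains $a$ or $b$.

Now average over all $n$ agents. No step of $v$ heads for an agent in $\Psi_v$. So $v$ contributes to $c(Z^r)$ as it does to $c(K)$ for at least one $r$, and never more than it contributes to $c(U)$. The average loss is therefore at most
$$\tfrac1n\,c(K)+\bigl(1-\tfrac1n\bigr)c(U)\le\bigl(1-\tfrac1n\bigr)\bigl(c(K)+c(U)\bigr).$$

For additive losses, average over the terminal agents instead. Each side of a hyperlink contains a terminal agent, so each step heads for at most $\ell-1$ of them. The average loss is at most
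$$c(K)+\bigl(1-\tfrac1\ell\bigr)\bigl(c(U)-c(K)\bigr)\le\bigl(1-\tfrac1\ell\bigr)\bigl(c(K)+c(U)\bigr).$$
Both bounds now follow from (1). □

### 6.2 Tightness on every hypertree

We use the following theorem of Khot and Regev (2008), in its unweighted form. Assume the Unique Games Conjecture (UGC). Then, for each $\varepsilon>0$, it is NP-hard to distinguish $N$-node graphs with an independent set of size at least $(\frac12-\varepsilon)N$ from those with none larger than $\varepsilon N$.

**Theorem 11** *Fix any tree $\Psi$ with $n$ agents, of which $\ell$ are terminal.*

1. *If $\ell\ge3$, minimizing an additive loss on $\Psi$ is NP-hard, even with prices in $\{0,1\}$. Under the UGC, so is approximating it within any constant factor below $2-2/\ell$.*
2. *If $n\ge3$, minimizing the exposure loss on $\Psi$ is NP-hard. Under the UGC, so is approximating it within any constant factor below $2-2/n$.*

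Proof: Let $m=\ell$ in part 1 and $m=n$ in part 2. Let $H$ be a graph given with a proper $m$-coloring. Assign the colors to distinct agents, using the terminal agents in part 1. Make each node of $H$ a private variable of the agent of its color. For each edge $uv$, add a variable with parents $u,v$, held by all agents. This is a hypertree DAG union on $\Psi$.

In part 1, give price 1 to the unique first step of each private variable, and price 0 to its other steps. In both parts, the loss of a repair is then the number of nodes of $H$ it discloses.

These nodes cover $H$, since two adjacent undisclosed nodes would be co-parents with disjoint homes. Conversely, disclosing a cover of $H$ to all agents is a repair. So the minimum loss equals the minimum size of a cover of $H$.

Subdividing each edge of a graph twice raises its minimum cover size by the number of edges (Poljak, 1974). The resulting graph has an evident 3-coloring. This proves NP-hardness for $m\ge3$.

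For the approximation bounds, take a graph $F$ on $N$ nodes. Let $H$ have the nodes $(u,i)$, for $u$ in $F$ and $1\le i\le m$, colored by $i$. Join $(u,i)$ to $(v,j)$ when $uv$ is an edge of $F$ and $i\ne j$.

If $F$ has an independent set of size at least $(\frac12-\varepsilon)N$, its copies are independent in $H$. Then $H$ has a cover of size at most $m(\frac12+\varepsilon)N$.

Suppose instead that $F$ has no independent set larger than $\varepsilon N$. Given an independent set of $H$, the nodes of $F$ with two or more copies in it are independent in $F$. So the set has at most $N+m\varepsilon N$ elements, and every cover of $H$ has at least $(m-1-m\varepsilon)N$.

The ratio of the two cover sizes tends to $2-2/m$ as $\varepsilon\to0$. □

## 7 Introducing new variables

Instead of disclosing variables, vendors might place new mediating variables in the interface. We ask whether this can make the interface smaller. Assume that each variable has finitely many states, and at least two.

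Let $P$ be the distribution defined by CPTs on $G$. An *extension* is an MAMSBN on $\Psi$ in which each agent retains its variables and the marginal on $V$ is $P$. It may have any DAG and any new variables with finitely many states. It is *functional* if every new variable is, with probability 1, a function of $V$.

**Theorem 12** *Consider the repair of Theorem 7 in which $p_e(v)$ is the logarithm of the number of states of $v$. For all CPTs on $G$ outside a set of measure zero, every functional extension has at least as many joint states as this repair at every interface.*

Proof: Fix $e$. Let $L$ and $R$ be the sets of variables on its two sides, and let $\sigma$ be the least number of joint states of a cover of $B_e$. The repaired interface has $\sigma$ times as many states as $I_e$. For a state $i$ of $I_e$, define the matrix $M_i(l,r)=P(l,i,r)$, where $l$ and $r$ are states of $L$ and $R$.

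Consider a $2\times2$ minor of $M_i$, with rows $l,l'$ and columns $r,r'$. Call it *active* if some edge $uv$ of $B_e$, with $u\in L$, has $l_u\ne l'_u$ and $r_v\ne r'_v$.

An active minor is a nonzero polynomial in the CPT parameters. To see this, make all CPTs uniform except that of a common child $x\in I_e$ of $u$ and $v$. Let $x$ take the value $i_x$ with probability $1/2$ when $(u,v)=(l_u,r_v)$, and with probability $1/4$ otherwise. The submatrix is then a positive multiple of $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. Hence, outside a set of measure zero, $P$ is positive and all active minors at all hyperlinks are nonzero.

Let $J\supseteq I_e$ be the interface at $e$ of a functional extension. Its state $j$ is a function of $(l,i,r)$, and $j$ determines $i$. For $j$ of positive probability, $P(l,r\mid j)=P(l\mid j)P(r\mid j)$. So the pairs $(l,r)$ that yield $j$ form a submatrix of $M_i$ of rank one.

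This submatrix has no active minor. Therefore the variables that are constant on it cover $B_e$, and it contains at most a fraction $1/\sigma$ of the entries of $M_i$. Each $i$ thus requires at least $\sigma$ states $j$. □

The restriction to functional extensions cannot be dropped. Our example adapts a rank deficiency known for tensor networks (Cui et al., 2016). Let $A_0$ have private binary variables $a,b,c$, and let $A_1$ have private ternary variables $u,v$. They share binary variables $x,y$, with $\pi(x)=\{a,b,u\}$ and $\pi(y)=\{b,c,v\}$. Here $\sigma=8$, so the best repair has 32 interface states.

For each value of $b$, the four corresponding rows of $M_i$ lie in $S_b\otimes T_b$, for some planes $S_b,T_b\subset\mathbb R^3$. Both $S_0\cap S_1$ and $T_0\cap T_1$ are nonzero, so $M_i$ has rank at most 7. Its normalized rows thus lie in an affine space of dimension at most 6.

When the CPTs are close enough to uniform, these rows are all close to the uniform vector. They then lie in a small simplex of that space whose at most 7 vertices are probability vectors. Hence a new 7-state variable $z$ can render the two sides independent given $x,y,z$. Making $x,y,z$ parents of all other variables, and completing the DAG within the interface and within each side, gives an extension with 28 interface states.

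## 8 Complexity

Let $k$ be the maximum size of an original interface. A table lists at most $\mu=\min(|V|,2^k-1)$ types. Each type carries at most $n-1$ numbers, and only one if prices do not depend on the hyperlink. **RepairDsepset** sends $6(n-1)$ messages.

Selecting a cover takes one maximum flow computation on at most $2\mu+2$ nodes. With the source attached to the root side, the minimum cut nearest the sink satisfies the tie-breaking rule. The total work is polynomial in $n$ and $|V|$.

**RoundToAgent** handles at most $n|V|$ steps and $n|V|^2$ pairs of rivals. It performs one submodular minimization, or one minimum cut for additive losses, followed by $n$ evaluations of the loss.

## 9 Conclusion

We have shown how to repair a hypertree DAG union that fails d-sepset verification. Under monotone prices, the interfaces do not compete with one another. Agents can repair all of them at minimum price without naming any private variable that stays private. Under the UGC, the best polynomial-time factor for arbitrary prices is determined by the number of terminal agents, and that for submodular losses by the number of all agents. Thus the distinction between hyperchains and general hypertrees, which organizes the verification method of Xiang and Chen, separates tractable from NP-hard repair under arbitrary prices.

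Two questions remain open. **RoundToAgent** is centralized, and we do not know whether its factors can be reached in a constant number of sweeps with the privacy of Theorem 8. We also do not know whether there is a DAG union on which non-functional extensions beat disclosure for every choice of CPTs.
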